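# Count the Elephants, Guess the Mice: When the Cutoff-Median Sketch Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based frequency estimation uses a model of the data to decide how memory is spent. The Cutoff-Median Sketch of Servan-Schreiber, Wagner, Indyk and Kraska counts a few elements exactly, answers all other queries with a median, and hashes nothing. We ask whether any algorithm can do better.

We study the average absolute error when the frequencies are independent given the model and each uncounted element is answered by its own median. Suppose the frequencies are all exponential, or all log-concave Gaussian mixtures (such as Gaussian, Laplace or logistic). We prove that no linear sketch with $B$ counters, under any decoder, has smaller error than Cutoff-Median with $B$ counters. This is exact, for every $B$ and every number of elements. For arbitrary log-concave frequencies, the same holds when Cutoff-Median is given $4B$ counters.

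We extend both bounds from counters to bits, losing only $1+o(1)$ factors, when every frequency has super-polylogarithmic spread. The extension covers all one-pass algorithms that handle deletions on streams of unrestricted length.

## 1 Introduction

Frequency sketches save space by letting elements share counters. Count-Sketch [8] and Count-Min [9] share them at random. Hsu *et al.* [14] use a learned oracle to give the predicted heavy elements (**elephants**) their own counters, and hash only the remaining elements (**mice**).

Servan-Schreiber *et al.* [22] observed that the counters spent on mice accomplish little. Their Cutoff-Median Sketch moves nearly all memory to the elephants and reports a sampled median for the mice. On Zipfian streams with $N$ elements and $B$ counters, its average absolute error is $O(\log(N/B))$, against their bound of $O(N/B)$ for the learned Count-Sketch.

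That comparison leaves open whether sharing counters is wasteful in itself. A better matrix or a better decoder might extract a little information about many mice, and come out ahead in total.

We show that this is impossible in several basic models. Measure the progress on an element by the fraction of its error that the sketch removes. A dedicated counter makes progress 1 on one element. We prove that $B$ counters make total progress at most $B$, however they mix the elements.

**Contributions.** Our results concern absolute error and independent frequencies with known, possibly different, laws.

1. *Exact optimality.* Cutoff-Median is optimal among all linear sketches of the same size in exponential models and in log-concave Gaussian-mixture models (Theorem 4.1).
2. *All log-concave models.* Cutoff-Median with $4B$ counters is at least as accurate as every linear sketch with $B$ counters (Theorem 4.1).
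3. *Optimality in bits.* With deletions and unrestricted stream length, both bounds extend to arbitrary one-pass algorithms for elements of super-polylogarithmic spread (Theorem 5.1). For Zipfian frequencies with exponential prediction error and $N^\alpha$ bits, $0<\alpha<1$, we determine the optimal error up to an additive $o(1)$ (Corollary 5.3).
4. *Boundaries.* Optimality fails for gamma laws just outside the log-concave class, for weighted error, and for insertion-only streams (Section 6).

**Limitations.** We do not know whether the factor 4 can be replaced by 1 for all log-concave laws. As in [14, 22], we do not charge for storing the model. Our version of Cutoff-Median reads each median from the model, whereas [22] samples one median for all mice. The two guess the same value, up to sampling error, when the mice share a law. The bit lower bound uses very long streams. We do not treat relative error, and we report no experiments.

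## 2 Related Work

Three lines of work are relevant.

**Frequency estimation.** Aamand *et al.* [1, 2] give tight analyses of Count-Min, Count-Sketch and their learned variants on Zipfian data. They also improve the weighted error by rounding small estimates to zero [1]. Ting [24] studies optimal decoding of Count-Min counters. These results concern particular sketches. Ours range over all matrices and decoders (Table 1).

| Competitor | Model | Lower bound on error |
|---|---|---|
| Linear sketch, $B$ counters | Exponential, or log-concave Gaussian mixture | $\mathrm{Cut}(B)$ |
| Linear sketch, $B$ counters | Any log-concave | $\mathrm{Cut}(4B)$ |
| Any algorithm with deletions, $(1-\eta)S_B$ bits | As in the first row, large spread | $(1-o(1))\,\mathrm{Cut}(B)$ |

Table 1: $\mathrm{Cut}(B)$ is the error of Cutoff-Median with $B$ counters, which occupy $(1+o(1))S_B$ bits. Corollary 5.2 gives the conditions for the last row.

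**Linear measurements.** Lower bounds for sparse recovery [20] and for recovery under general priors [15] lose at least constant factors. Gribonval *et al.* [13] show that priors such as the Laplace are poorly compressed by Gaussian matrices. Wu and Verdú [26] compare encoders under squared error in the high-dimensional limit. Optimal measurement of a Gaussian prior is classical [25], and the purely Gaussian case of Theorem 4.1 is elementary. We know of no earlier exact result for the other laws treated here.

The closest analogue is over $\mathbb F_2$. Ancheta [4] showed that linear lossy compression of fair bits cannot beat keeping some bits and guessing the rest. See also Cung *et al.* [10] on truncation among binary linear sketches.

**Streaming lower bounds.** Li, Nguyen and Woodruff [18] and Ai *et al.* [3] reduce algorithms with deletions to lattice sketches. Lemma 5.4 is a version of their reduction. Bounded-length streams are studied in [16, 17].

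Gribelyuk *et al.* [12] use lattice smoothing to turn an integer sketch with $r$ rows into a real sketch with $4r$ rows, under polynomially wide noise. Lemma 5.5 follows the same plan. It preserves the leading constant and needs only polylogarithmic noise, by using the reverse Minkowski theorem [21].

## 3 Preliminaries

### 3.1 Notation

There are $N\ge2$ elements. A *model* consists of independent real random variables $X_1,\dots,X_N$ with densities $p_i$. It describes what remains unknown about the frequencies after the oracle has been consulted. Let $c_i$ be the median of $X_i$, and call
$$m_i:=\mathbb E|X_i-c_i|$$
its *spread*. We order the elements so that $m_1\ge\dots\ge m_N$. We write $\log$ for $\log_2$.

### 3.2 Estimation Error

For frequencies $f_i$ and estimates $\tilde f_i$, the error is
$$\mathrm{Err}:=\frac1N\sum_i\mathbb E|\tilde f_i-f_i|.$$
In Section 4 we take $f_i=X_i$. In Section 5 we take $f_i=\lceil X_i\rceil$.

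### 3.3 The Cutoff-Median Sketch

With $B$ counters, Cutoff-Median counts elements $1,\dots,B$ exactly and reports $c_i$ for each $i>B$. For $f=X$, its error is
$$\mathrm{Cut}(B):=\frac1N\sum_{i>B}m_i .$$
When the laws are rescalings of one another, the counted elements are those predicted to be heaviest.

### 3.4 Log-Concave Models

Unless stated otherwise, every $p_i$ is log-concave. We single out two types of model.

- In an *exponential model*, every $X_i$ is an affine image of an exponential variable.
- In a *Gaussian-mixture model*, every $X_i$ is log-concave and has the form $c_i+\sigma_iZ_i$. Here $Z_i$ is standard normal and $\sigma_i>0$ is an independent random scale. Examples include Gaussian, Laplace and logistic laws [5], in any combination.

We set **$\kappa:=1$ for these two types and $\kappa:=4$ for every other log-concave model.**

We use Prékopa's theorem [19] that marginals of log-concave functions are log-concave. We also use the following standard facts, derived in Appendix A.1. If $X$ has log-concave density $p$, distribution function $F$, median 0 and spread $m$, then
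$$\min(F,1-F)\le \frac{p}{2p(0)},\qquad \frac14\le m\,p(0)\le\frac12, \tag{1}$$
$$\Pr[|X|>t]\le e^{-t/(2m)},\qquad p(z)\ge\tfrac14\sup p\quad\text{for }|z|\le m/4. \tag{2}$$

## 4 Optimality Among Linear Sketches

Section 4.1 states the theorem. Sections 4.2 and 4.3 prove it for exponential and general models, and Section 4.4 proves it for Gaussian mixtures.

### 4.1 Overview

A linear sketch stores $AX$ for a real matrix $A$ with $B$ rows. The matrix may be random and may depend on the model. The decoder knows $A$ and is unrestricted.

For fixed $A$, let $r_i$ be the smallest expected absolute error with which $X_i$ can be estimated from $AX$. The *gain* of element $i$ is
$$\gamma_i:=1-r_i/m_i\in[0,1].$$
Write $A_T$ for the submatrix of columns in $T$.

**Theorem 4.1.** *For every log-concave model, every matrix $A$ and every set $T$ of elements,*
$$\sum_{i\in T}\gamma_i\le\kappa\cdot\operatorname{rank}(A_T). \tag{3}$$
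*Consequently, every linear sketch with $B$ counters has $\mathrm{Err}\ge\mathrm{Cut}(\kappa B)$. In exponential and Gaussian-mixture models, the optimal error is exactly $\mathrm{Cut}(B)$.*

The consequence follows by conditioning on $A$. Numbers $\gamma_i\in[0,1]$ with sum at most $\kappa B$ satisfy $\sum_i m_i\gamma_i\le\sum_{i\le\kappa B}m_i$.

It suffices to prove (3) when $T$ contains all elements. Indeed, revealing $X_j$ for $j\notin T$ can only increase the gains in $T$, and it reduces the sketch to $A_TX_T$.

The proof has two steps. We assign each element a *leverage*, and show that the leverages sum to the rank. We then show that an element's gain is at most $\kappa$ times its leverage.

### 4.2 Leverage is conserved

The best estimate under absolute error is the posterior median. The conserved quantity comes instead from the posterior *mean*, which always agrees with the stored counters. Define
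$$G(x):=\mathbb E[X\mid AX=Ax],\qquad \ell_i:=\mathbb E\,\frac{\partial G_i}{\partial x_i}(X).$$
The sum $\sum_i\ell_i$ is the divergence that appears in Stein's risk estimate [23].

**Lemma 4.2 (conservation).** *$G$ is locally Lipschitz on an open set that contains $X$ almost surely, and $\sum_i\partial_iG_i(X)=\operatorname{rank}A$ almost surely.*

*Proof.* Let $V=\ker A$ and $p=\prod_ip_i$, and let $\Omega=V+\operatorname{int}(\operatorname{supp}p)$. On this open convex set,
$$G_i(x)=\frac{\int_V(x_i+v_i)\,p(x+v)\,dv}{\int_Vp(x+v)\,dv}.$$
Write $t=\phi(t)-\phi(-t)$, where $\phi(t)=\ln(1+e^t)$ is positive and log-concave. By Prékopa's theorem, the denominator and both resulting parts of the numerator are log-concave in $x$. They are finite and positive on $\Omega$, hence locally Lipschitz. So $G$ is locally Lipschitz, and differentiable almost everywhere.

We have $G(x+v)=G(x)$ for $v\in V$, and $G(x)-x\in V$. Thus the Jacobian vanishes on $V$ and induces the identity on $\mathbb R^N/V$. Its trace is $N-\dim V$. ∎

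We next describe the sketch as seen by one element $i$, with column $a_i$. There are three cases.

- If $a_i=0$, then $X_i$ is independent of the sketch, and $\gamma_i=\ell_i=0$.
- If $a_i$ is outside the span of the other columns, then the sketch determines $X_i$, and $\gamma_i=\ell_i=1$.
- Otherwise, discard redundant rows and change the row basis so that $a_i=e_1$. The sketch becomes $(X_i+W,R)$, where $(W,R)$ is a full-rank linear image of the other frequencies.

In the last case, $(W,R)$ has a log-concave density and is independent of $X_i$. Given $R$, the decoder therefore sees $X_i$ through additive log-concave noise. Changing $x_i$ moves only the first counter. So $\gamma_i$ and $\ell_i$ are the averages over $R$ of the corresponding quantities in a problem with two variables.

### 4.3 Gain is bounded by leverage

Let $X$ and $W$ be independent and log-concave, and let $Y=X+W$. Write $g(y)$ and $M(y)$ for the mean and median of $X$ given $Y=y$.

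Log-concavity of $W$ makes the conditional law of $X$ increase with $y$ in likelihood-ratio order. Log-concavity of $X$ does the same for the conditional law of $W=y-X$. Hence $g$ and $M$ are nondecreasing and 1-Lipschitz. In particular, the derivatives in Lemma 4.2 lie in $[0,1]$, and $\sum_i\ell_i=\operatorname{rank}A$.

**Lemma 4.3 (gain versus leverage).** *Let $m$ be the spread of $X$, and let $r=\mathbb E|X-M(Y)|$ and $\ell=\mathbb E\,g'(Y)$.*

1. *If $X$ is an affine image of an exponential variable, then $1-r/m\le\ell$.*
2. *In general, $1-r/m\le4\ell$.*

Summing over the elements gives Theorem 4.1 for exponential and general models. We prove the first part here and the second in Appendix A.2.

*Proof of part 1.* By affine invariance, let $X$ be standard exponential, so that $m=\ln2$. Let $U=-W$ have density $q$, and put
$$\nu(du)=q(u)e^{-u}\,du,\qquad H(t)=\nu([t,\infty)).$$
The observation $-Y=U-X$ has density $e^tH(t)$. Given $-Y=t$, the law of $U$ is $\nu$ restricted to $[t,\infty)$ and normalized. So $X=U-t$ is conditionally nonnegative and log-concave. Let $a(t)$ and $b(t)$ be its conditional mean and median.

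*The leverage.* Differentiating $t+a(t)=H(t)^{-1}\int_t^\infty u\,\nu(du)$ gives
$$1+a'(t)=\frac{q(t)e^{-t}}{H(t)}\,a(t).$$
Since $g(y)=a(-y)$, integrating against $e^tH(t)$ yields
$$1-\ell=\int q(t)\,a(t)\,dt. \tag{4}$$

*The error.* We have $r=\int e^tD(t)\,dt$, where $D(t)=\int_t^\infty|u-t-b(t)|\,\nu(du)$. Let $Q$ be the inverse of $H$. The median of $\nu$ restricted to $[u,\infty)$ is $Q(H(u)/2)$. Writing $h=H(t)$, we get
$$\int_t^\infty b(u)\,\nu(du)=\int_0^{h}\big(Q(s/2)-Q(s)\big)\,ds=\int_0^{h/2}Q-\int_{h/2}^{h}Q=D(t).$$
By Fubini's theorem,
$$r=\int b(u)\,e^u\,\nu(du)=\int q(t)\,b(t)\,dt. \tag{5}$$

*Comparison.* The median of a nonnegative log-concave variable $Z$ is at least $\ln2$ times its mean, a classical fact in reliability theory [6]. To see it, note that $\Psi(z)=-\ln\Pr[Z>z]$ is convex, with $\Psi(0)=0$ and $\mathbb E\Psi(Z)=1$. Jensen's inequality gives $\Psi(\mathbb EZ)\le1$, and so $\Psi(\ln2\cdot\mathbb EZ)\le\ln2$.

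Thus $b\ge a\ln2$. By (4) and (5), $r\ge m(1-\ell)$. ∎

### 4.4 Gaussian mixtures

Here we reveal the scales $\sigma=(\sigma_1,\dots,\sigma_N)$ to the decoder, which can only reduce its error. Conditioning on the scales is a standard device for Gaussian mixtures [11]. What must be shown is that the extra information is too weak to break the bound.

Let $P$ be the orthogonal projection onto the row space of $A\operatorname{diag}(\sigma)$, so that $\sum_iP_{ii}=\operatorname{rank}A$. Given $\sigma$ and $AX$, the variable $X_i$ is Gaussian with variance $\sigma_i^2(1-P_{ii})$. By the three cases of Section 4.2,
$$1-P_{ii}=\frac{\tau^2}{\sigma_i^2+\tau^2},$$
where $\tau\in[0,\infty]$ depends only on the *other* scales. In the third case, $\tau^2=\operatorname{Var}(W\mid R,\sigma)$.

We claim that for every fixed $\tau$,
$$\mathbb E\frac{\sigma_i\tau}{\sqrt{\sigma_i^2+\tau^2}}\ \ge\ \mathbb E\sigma_i\cdot\mathbb E\frac{\tau^2}{\sigma_i^2+\tau^2}. \tag{6}$$
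Multiplying by $\sqrt{2/\pi}$ and averaging over $\tau$ then gives $r_i\ge m_i(1-\mathbb EP_{ii})$. Hence $\sum_i\gamma_i\le\operatorname{rank}A$, as required.

Both sides of (6) agree at $\tau=0$ and $\tau=\infty$. For other $\tau$, take $c_i=0$ and define
$$H(s)=\mathbb E\,e^{-s^2/(2\sigma_i^2)},\qquad K(s)=e^{-s^2/(2\tau^2)}.$$
The mixture formula for $p_i$ gives
$$H(s)=\int_{\mathbb R}p_i\big(\sqrt{s^2+z^2}\big)\,dz .$$
The integrand is log-concave in $(s,z)$, because $p_i$ is log-concave and nonincreasing on $[0,\infty)$. So $H$ is log-concave, and $-H'/H$ is nondecreasing.

The function $K$ is nonincreasing on $(0,\infty)$. Apply Chebyshev's correlation inequality to $-H'/H$ and $K$, under the density proportional to $H$. Since $\int_0^\infty(-H')=1$, we obtain
$$\int_0^\infty HK\ \ge\ \int_0^\infty H\cdot\int_0^\infty(-H')K .$$
The three integrals equal
$$\sqrt{\tfrac\pi2}\;\mathbb E\frac{\sigma_i\tau}{\sqrt{\sigma_i^2+\tau^2}},\qquad \sqrt{\tfrac\pi2}\;\mathbb E\sigma_i,\qquad \mathbb E\frac{\tau^2}{\sigma_i^2+\tau^2},$$
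respectively. This is (6), and Theorem 4.1 is proved. ∎

## 5 Optimality Among Streaming Algorithms

A bound on counters does not immediately bound memory. An algorithm could store rounded counts, pack several counts into a word, or be nonlinear. We now show that, with deletions, these options save only lower-order terms on elements of large spread.

### 5.1 The bound in bits

An *$S$-bit algorithm* has at most $2^S$ states and reads a stream of updates $f_i\leftarrow f_i\pm1$ once. Its transitions and answers may use the model, fresh coins, and a read-only random seed that is not charged to its space.

The final frequencies are $f_i=\lceil X_i\rceil$. For each $f$, the error is measured on the worst stream, of any length, that ends at $f$. The stream does not depend on the algorithm's randomness.

**Theorem 5.1.** *There is an absolute constant $C$ for which the following holds. Fix a log-concave model and $\epsilon\in(0,1/2)$, and let*
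$$w_i:=\max\Big\{0,\ \log\frac{\epsilon\,m_i}{C\log^2(N/\epsilon)}\Big\}.$$
*For every $S$-bit algorithm, there are a randomized rule that generates a stream ending at $f$, and numbers $\gamma_i\in[0,1]$, such that*
$$\sum_iw_i\gamma_i\le\frac{\kappa S}{1-\epsilon}\qquad\text{and}\qquad\mathbb E|\tilde f_i-f_i|\ge(1-\epsilon)\,m_i(1-\gamma_i)\quad\text{for all }i.$$
*If $f\ge0$, no frequency in the stream is ever negative.*

In words, when $\kappa=1$, removing half of an element's error costs about half as many bits as counting it exactly.

**Corollary 5.2.** *Consider log-concave models with $N\to\infty$ and $m_N\ge(\log N)^{\omega(1)}$. For $B<N$, let $S_B=\sum_{i\le B}\log m_i$.*

1. *Cutoff-Median achieves error $(1+o(1))\mathrm{Cut}(B)$ with $(1+o(1))S_B$ bits.*
2. *For each fixed $\eta>0$, every algorithm with at most $(1-\eta)S_B/\kappa$ bits has error at least $(1-o(1))\mathrm{Cut}(B)$.*

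### 5.2 Analysis in the Zipfian case

Let $X_i=(N/i)Z_i$, where the $Z_i$ are independent standard exponentials. The oracle then knows the Zipfian scale of each frequency, but not its value. By Theorem 4.1, the optimal error of a linear sketch with $B$ counters is exactly
$$\ln2\sum_{B<i\le N}\frac1i .$$
The lightest elements have small spread, so Corollary 5.2 does not apply. They can be handled separately.

**Corollary 5.3.** *In this model, let $S=N^\alpha$ for a fixed $\alpha\in(0,1)$, and let $B=\lfloor S/((1-\alpha)\log N)\rfloor$. Let $\bar m_i=\min_c\mathbb E|f_i-c|$. The optimal error of an $S$-bit algorithm is*
$$\frac1N\sum_{i>B}\bar m_i\ \pm\ o(1),$$
*and Cutoff-Median attains it.*

Multiplying $B$ by any constant other than 1 changes this quantity by $\Omega(1)$. The corollary therefore identifies the leading constant in the space.

### 5.3 From bits to counters

Theorem 5.1 rests on two reductions. The first replaces the algorithm by one that stores a coset of a lattice.

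**Lemma 5.4 (after [3, 18]).** *Fix an $S$-bit algorithm and $\delta\in(0,1/2)$. There are a randomized rule generating a stream that ends at $f$, and a random lattice $\Lambda\subseteq\mathbb Z^N$ of index at most $2^S$ with a randomized decoder $d$, such that for all $f$ and $i$,*
$$\mathbb E|\tilde f_i-f_i|\ge(1-\delta)\,\mathbb E|d_i(f+\Lambda)-f_i| .$$
*The pair $(\Lambda,d)$ is independent of $f$. If $f\ge0$, frequencies remain nonnegative throughout the stream.*

The second replaces the lattice by a real matrix. Given widths $s_1,\dots,s_n>0$ and $x\in\mathbb R^n$, let $D_x$ be the distribution on $\mathbb Z^n$ with
$$D_x(z)\propto\exp\Big(-\pi\sum_j(z_j-x_j)^2/s_j^2\Big).$$

**Lemma 5.5.** *Let $n\le N$, $\delta\in(0,1/4)$ and $t=10(\log N+2)\sqrt{\log(1/\delta)}$. For every lattice $\Lambda\subseteq\mathbb Z^n$ of index at most $2^S$, there is a real matrix $A$ such that:*

1. *$\sum_{j\in J}\log(s_j/t)\le S$ for every set $J$ of linearly independent columns;*
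2. *if $Ax=Ax'$, then $D_x(z+\Lambda)\ge(1-4\delta)\,D_{x'}(z+\Lambda)$ for every $z\in\mathbb Z^n$.*

So after slight blurring, the coset reveals essentially no more than $Ax$, and each independent column is paid for in bits. Appendices A.3–A.6 contain the proofs for this section.

## 6 Where Other Sketches Win

The following examples show why our assumptions are needed. The first three use the *difference sketch*, which stores $X_j-X_1$ for $j=2,\dots,N$. These $N-1$ counters determine every $X_j-T$, where $T=\min_jX_j$.

**A tie at the exponential.** For independent standard exponentials, $T$ is exponential with rate $N$ and independent of the sketch. Estimating $T$ by $(\ln2)/N$ gives total absolute error $\ln2$. This equals the total error of Cutoff-Median with $N-1$ counters, although no element is counted exactly.

**Beyond log-concavity.** Let the $X_j$ be independent gamma variables of fixed shape $a<1$. The exponential is the case $a=1$. Now $\Pr[X_j\le t]=\Theta(t^a)$ near zero, so $\mathbb ET=O(N^{-1/a})$. Estimating $T$ by zero gives total error $O(N^{1-1/a})\to0$. Cutoff-Median has constant total error, and so loses by an unbounded factor.

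**Weighted error.** Return to standard exponentials and the estimator of the first example. Using $\mathbb E[X_1|X_1-\ln2|]=2\ln2$, its total weighted error is
$$\sum_j\mathbb E\big[X_j|\tilde f_j-X_j|\big]=(N-1)\frac{\ln2}{N}+\frac{2\ln2}{N}=\Big(1+\frac1N\Big)\ln2<1.04 .$$
Counting $N-1$ elements and guessing the last costs at least $\min_c\mathbb E[X_1|X_1-c|]$. This is the spread of a gamma variable of shape 2, which exceeds $1.05$. Sharing counters therefore helps for the one metric on which [22] report weaker results.

**Insertion-only streams.** Let every $X_i$ be exponential with mean $\mu\ge\epsilon^{-2}$. Record each insertion with probability $1/(\epsilon^2\mu)$, in a per-element counter that saturates at $\lceil\epsilon^{-3}\rceil$, and rescale to answer. Sampling and saturation each contribute error $O(\epsilon\mu)$. The space is $O(\log(1/\epsilon))$ bits per element. With deletions and $\mu\ge(\log N)^{\omega(1)}$, Theorem 5.1 shows that this accuracy needs $(1-O(\epsilon)-o(1))\log\mu$ bits per element.

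The main remaining question is whether $\kappa=1$ holds for every log-concave model. By Section 4.2, it would suffice to remove the factor 4 from Lemma 4.3.

## A Deferred Proofs

### A.1 Facts (1) and (2)

The function $I(u)=p(F^{-1}(u))$ is concave on $(0,1)$ [7]. Hence
$$I(u)\ge2p(0)\min(u,1-u),\qquad I(u)+I(1-u)\le2p(0).$$
The first inequality is the first part of (1). Next,
$$m=\int_0^{1/2}u\Big(\frac1{I(u)}+\frac1{I(1-u)}\Big)du .$$
The bracket lies between $2/p(0)$ and $1/(u\,p(0))$, which gives the second part.

Integrating the first part of (1) gives $\Pr[|X|>t]\le e^{-2p(0)t}\le e^{-t/(2m)}$. Finally, $\sup p\le2p(0)\le1/m$, so $|z|\le m/4$ implies $F(z)\in[1/4,3/4]$. Concavity gives $I(u)\ge\min(u,1-u)\sup I$, which completes (2). ∎

### A.2 Proof of Lemma 4.3, part 2

Let $X$ have density $p$, distribution function $F$ and median 0. For $y$ in the interior of the support of $Y$, let $\rho_y$ and $F_y$ be the conditional density and distribution function of $X$. The density $\rho_y$ is log-concave.

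**Step 1: the median moves at most twice as fast as the mean.** Fix $y<y'$, and let $\phi(u)=u-F_{y'}(F_y^{-1}(u))$. By the likelihood-ratio order, $\phi$ is nonnegative and concave. So $\phi(u)\ge2\phi(1/2)\min(u,1-u)$. Applying (1) to $\rho_y$, we get
$$g(y')-g(y)=\int(F_y-F_{y'})\ \ge\ 2\phi(1/2)\int\min(F_y,1-F_y)\ \ge\ \frac{\phi(1/2)}{2\rho_y(M(y))}.$$
Here $\int\min(F_y,1-F_y)$ is the spread of $\rho_y$.

The conditional density is jointly continuous at $(y,M(y))$. Therefore, as $y'\downarrow y$,
$$\phi(1/2)=\int_{M(y)}^{M(y')}\rho_{y'}=\big(\rho_y(M(y))+o(1)\big)\big(M(y')-M(y)\big).$$
It follows that $M'\le2g'$ almost everywhere.

**Step 2: the gain is bounded by a covariance.** Let $\xi(y)=\mathbb E[\operatorname{sign}X\mid Y=y]$. It has the same sign as $M(y)$, and $\mathbb E\xi(Y)=0$. Since $M$ is continuous, $M(y_0)=0$ for some $y_0$.

By convexity, $|X-M|\ge|X|-M\operatorname{sign}X$. Both $M$ and $g$ are Lipschitz, so Step 1 can be integrated from $y_0$. This gives
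$$m-r\le\mathbb E[M(Y)\xi(Y)]\le2\,\mathbb E\big[(g(Y)-g(y_0))\,\xi(Y)\big]=2\,\mathbb E[g(Y)\operatorname{sign}X].$$

**Step 3: the covariance is bounded by the leverage.** Let $\bar g(x)=\mathbb E\,g(x+W)$. Then $\bar g'\ge0$ and $\mathbb E\,\bar g'(X)=\ell$. By (1),
$$\mathbb E[g(Y)\operatorname{sign}X]=\int\bar g'\min(F,1-F)\le\frac{\ell}{2p(0)}\le2m\ell .$$
Thus $m-r\le4m\ell$. ∎

### A.3 Proof of Lemma 5.4

Call an update sequence *null* if its net effect on $f$ is zero. Fix a distribution with full support on null sequences, including the empty one.

Fix the seed, and let $P$ be the transition matrix on states induced by a random null sequence. Its diagonal is positive, so $P^k$ converges to a matrix $\Pi$. Each row of $\Pi$ is a mixture of the stationary laws of the recurrent classes. Every recurrent class is closed under null sequences.

For a recurrent class $\mathcal C$ and $f\in\mathbb Z^N$, some recurrent class is reachable from $\mathcal C$ by a sequence with net effect $f$. We claim that it is unique.

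Suppose that recurrent states $u$ and $u'$ are both reachable in this way. From $u$, a sequence with net effect $-f$ leads back into $\mathcal C$, because $\mathcal C$ is closed under null sequences. A null sequence then leads to the start of the path to $u'$, and that path leads to $u'$. The concatenation is null, so $u$ and $u'$ lie in the same class.

Denote this class by $\mathcal C+f$. We have defined an action of $\mathbb Z^N$ on at most $2^S$ classes. The stabilizer $\Lambda_{\mathcal C}$ of $\mathcal C$ thus has index at most $2^S$.

Let $\omega$ be a concatenation of $k$ random null sequences, conditioned to have length at most $L$. Choose $L=L(k)$ so that the conditioning event has probability at least $1-1/k$. For each seed, the transition matrix of $\omega$ tends to $\Pi$ as $k\to\infty$. Fix $k$ so large that, for a $1-\delta/3$ fraction of seeds, this matrix is entrywise at least $(1-\delta/3)\Pi$.

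The stream is built as follows.

1. Insert $L$ copies of every element.
2. Apply $\omega$.
3. Apply $|f_i|$ updates of the appropriate sign to each element $i$.
4. Apply an independent copy of $\omega$.
5. Delete $L$ copies of every element.

If $f\ge0$, no frequency becomes negative.

Restrict to the good seeds and replace both copies of $\omega$ by $\Pi$. The expected loss of the real process is at least $(1-\delta/3)^3\ge1-\delta$ times that of this idealized process. In the idealized process, step 2 selects a class $\mathcal C$ independently of $f$. After step 4, the state has the stationary law of $\mathcal C+f$. Given the seed and $\mathcal C$, the answers therefore depend on $f$ only through $f+\Lambda_{\mathcal C}$. ∎

### A.4 Proof of Lemma 5.5

We use the following theorem.

**Reverse Minkowski theorem [21].** *Let $\mathcal L$ be a lattice of rank at most $N$, all of whose sublattices have determinant at least 1. Then, for $\tau=10(\log N+2)$,*
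$$\sum_{y\in\mathcal L\setminus\{0\}}e^{-\pi\tau^2\|y\|^2}\le\tfrac12 .$$

Let $R=\operatorname{diag}(t/s_j)$. Choose a sublattice $K$ of $R\Lambda$ with minimum determinant, where $\det\{0\}=1$. The minimum exists because only finitely many sublattices have determinant at most 1. This choice comes from the canonical filtration of a lattice, as used in [21]. Let $U=\operatorname{span}K$, and let $A$ be any matrix with kernel $R^{-1}U$.

**Part 1.** If the columns in $J$ are independent, then the vectors $Re_j$, $j\in J$, are independent modulo $U$. The lattice $\Lambda\cap\mathbb Z^J$ has index at most $2^S$ in $\mathbb Z^J$. By minimality and Hadamard's inequality,
$$\det K\le\det\big(K+R(\Lambda\cap\mathbb Z^J)\big)\le\det K\cdot2^S\prod_{j\in J}\frac{t}{s_j}.$$
Taking logarithms proves the claim.

**Part 2.** Let $K^*$ be the dual of $K$ in $U$. For a primitive sublattice $M\subseteq K^*$, we have $\det(K\cap M^\perp)=\det K\cdot\det M$. Minimality gives $\det M\ge1$, so the theorem applies to $K^*$. Raising its terms to the power $\log(1/\delta)\ge1$ yields
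$$\sum_{y\in K^*\setminus\{0\}}e^{-\pi t^2\|y\|^2}\le2^{-\log(1/\delta)}=\delta .$$
By Poisson summation, for every $u\in U$,
$$\sum_{z\in K}e^{-\pi\|z-u\|^2/t^2}\in(1\pm\delta)\,\frac{t^{\dim U}}{\det K}.$$

The unnormalized weight of $z$ under $D_x$ is $e^{-\pi\|Rz-Rx\|^2/t^2}$. Sum it over a coset of $R^{-1}K$, and split $Rz-Rx$ into its components in $U$ and $U^\perp$. Up to a factor $1\pm\delta$, the sum depends on $x$ only through the projection of $Rx$ to $U^\perp$, that is, through $Ax$.

Both $z+\Lambda$ and $\mathbb Z^n$ are disjoint unions of such cosets. Hence $Ax=Ax'$ implies
$$D_x(z+\Lambda)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2D_{x'}(z+\Lambda)\ge(1-4\delta)\,D_{x'}(z+\Lambda).\qquad∎$$

### A.5 Proof of Theorem 5.1

Let $\delta=\epsilon/16$, apply Lemma 5.4, and fix the lattice $\Lambda$. Call element $i$ *wide* if $w_i>0$. For the other elements, set $\gamma_i=1$.

For wide $i$, put
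$$\Delta_i=\frac{\delta m_i}{8},\qquad s_i=\frac{\Delta_i}{C'\sqrt{\log(N/\delta)}},$$
and let $t$ be as in Lemma 5.5. Choose the absolute constant $C'$ large, and then $C$ larger. Then $\log(s_i/t)\ge w_i$ and $\Delta_i\ge s_i\ge1$. Moreover, by the Gaussian tail bound, a one-dimensional discrete Gaussian of width $s_i$ lands farther than $\Delta_i$ from its center with probability at most $\delta^2/N$.

**Step 1: most frequencies are already blurred.** Let $X_i'=c_i+(1-\delta)(X_i-c_i)$, with density $p_i'$. These variables form a model of the same type, with spreads $(1-\delta)m_i$.

Drop the index and measure positions from the median. For $|v|\le\delta m/4$, log-concavity and (2) give
$$p(x+v)\ge p\Big(\frac{x}{1-\delta}\Big)^{1-\delta}p\Big(\frac v\delta\Big)^{\delta}\ge4^{-\delta}(1-\delta)\,p'(x)\ge(1-3\delta)\,p'(x).$$
Return to the original coordinates. Since $\Delta+1\le\delta m/4$, we have $\Pr[f=z]\ge(1-3\delta)p'(x)$ for every integer $z$ and every $x$ with $|x-z|\le\Delta$.

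In one dimension, $\int_{\mathbb R}D_x(z)\,dx=\int_0^1\sum_{j\in\mathbb Z}D_x(z-j)\,dx=1$. Therefore
$$\Pr[f=z]\ge(1-3\delta)\int_{|x-z|\le\Delta}p'(x)\,D_x(z)\,dx .$$

We may thus generate each wide $f_i$ independently as follows. With probability $1-3\delta$, draw $X_i'$ and then $z_i\sim D_{X'_i}$. If $|z_i-X_i'|\le\Delta_i$, set $f_i=z_i$ and place $i$ in a set $T$. In all other cases, draw $f_i$ from the remaining probability mass. Each wide element belongs to $T$ with probability at least $1-4\delta$.

**Step 2: reduce to a real sketch.** Condition on $T$ and on the frequencies outside $T$. The coset $f+\Lambda$ is then a function of $f_T+(\Lambda\cap\mathbb Z^T)$, and the latter lattice has index at most $2^S$.

Consider the experiment that draws $X_T'$ and then $z\sim D_{X'_T}$. The conditional law of $f_T$ is the law of $z$ given the event
$$\mathcal E=\{|z_j-X_j'|\le\Delta_j\text{ for all }j\in T\},\qquad\Pr[\mathcal E]\ge1-\delta^2 .$$
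Run the decoder on the coset of $z$. For $i\in T$, let $\bar d_i$ be its answer $d_i$ clipped to the interval $c_i\pm2m_i/\delta$.

Clipping is 1-Lipschitz, and the interval has length $4m_i/\delta$. By (2), clipping moves $X_i'$ by at most $2m_ie^{-1/\delta}\le\delta m_i$ in expectation. Hence
$$\mathbb E|\bar d_i-X_i'|\le\mathbb E\big[|d_i-z_i|\mathbf 1_{\mathcal E}\big]+\Delta_i+4\delta m_i+\delta m_i. \tag{7}$$

Apply Lemma 5.5 to $\Lambda\cap\mathbb Z^T$ to obtain a matrix $A$. Let $\gamma_i^T$ be its gains in the model $X_T'$. A decoder that sees only $AX_T'$ can choose a preimage $x'$, sample a coset from $D_{x'}$, and output $\bar d_i$. By part 2 of the lemma, its error is at most $\mathbb E|\bar d_i-X_i'|/(1-4\delta)$. By the definition of gain, its error is at least $(1-\delta)m_i(1-\gamma_i^T)$.

Combining this with (7), the conditional error of every $i\in T$ is at least
$$m_i(1-\gamma_i^T-11\delta). \tag{8}$$

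**Step 3: charge the gains to bits.** Scan the columns of $A$ in decreasing order of $w_i$, and greedily select a basis $J$. For each $\theta$, the selected columns with $w_j>\theta$ span all columns with $w_j>\theta$. By (3) and part 1 of Lemma 5.5,
$$\sum_{i\in T}w_i\gamma_i^T=\int_0^\infty\sum_{i\in T:\,w_i>\theta}\gamma_i^T\,d\theta\le\kappa\int_0^\infty\big|\{j\in J:w_j>\theta\}\big|\,d\theta=\kappa\sum_{j\in J}w_j\le\kappa S .$$

Set $\gamma_i^T=0$ for wide $i\notin T$, and let $\gamma_i$ be the average of $\gamma_i^T$ over $T$ and $\Lambda$. Then $\sum_iw_i\gamma_i\le\kappa S$.

Average (8), losing $4\delta$ for the event $i\notin T$ and $\delta$ for Lemma 5.4. This gives
$$\mathbb E|\tilde f_i-f_i|\ge m_i(1-\gamma_i-\epsilon).$$
Errors are nonnegative, so replacing $\gamma_i$ by $\min\{1,\gamma_i/(1-\epsilon)\}$ yields the theorem. ∎

### A.6 Proofs of Corollaries 5.2 and 5.3

**Corollary 5.2.** For the upper bound, count each element $i\le B$ modulo $q_i=\lceil8m_i\ln(Nm_i)\rceil$, and report the representative nearest to $c_i$. The model determines which elements are counted, so no identifiers are stored.

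The answer is exact if $|f_i-c_i|<q_i/2$. Otherwise its error is at most $2|f_i-c_i|$. By (2), the expected error is $O(q_ie^{-q_i/(4m_i)})=O(1/N)$. Each uncounted element has error at most $m_i+1$. Finally, $\log q_i=(1+o(1))\log m_i$.

For the lower bound, apply Theorem 5.1 with $\epsilon=1/\log N$. Then $w_i=(1-o(1))\log m_i$ uniformly in $i$, so $\sum_i\gamma_i\log m_i\le S_B$ for large $N$. The ratio $m/\log m$ is increasing for $m\ge e$. Under this budget, $\sum_im_i\gamma_i$ is therefore largest when $\gamma_i=1$ exactly for $i\le B$. ∎

**Corollary 5.3.** The modular counters above fit $(1-o(1))B$ elements into $S$ bits. Changing $B$ by a factor $1+o(1)$ changes $\frac1N\sum_{i>B}\bar m_i$ by $o(1)$. Answering the other elements with medians of the $f_i$ gives the upper bound.

For the lower bound, apply Theorem 5.1 with $\epsilon=\log^{-2}N$, and let $i_0=N/\log^8N$.

*Elements $i\le i_0$.* Here $w_i=\log m_i-O(\log\log N)$ and $w_i\ge2$, so $m_i/w_i$ increases with $m_i$. The budget is best spent on an initial segment of elements, whose length is $(1+o(1))B$. Also $|\bar m_i-m_i|\le1$ and $i_0=o(N)$. These elements therefore contribute at least
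$$\frac1N\sum_{B<i\le i_0}\bar m_i-o(1).$$

*Elements $i>i_0$.* Use the same streams, fix the lattice from Lemma 5.4, and let $Y=f+\Lambda$. The frequencies are independent, so the mutual informations $I_i=I(f_i;Y)$ sum to at most $S$. The smallest error for $f_i$ given $Y$ is
$$\sum_{k\ge1}\mathbb E\min\big(\Pr[f_i\le k\mid Y],\ \Pr[f_i>k\mid Y]\big).$$
Without the conditioning, this sum is $\bar m_i$. By Pinsker's inequality, conditioning reduces each term by at most $\sqrt{I_i}$. The unconditioned terms with $k>\log^{10}N$ sum to $o(1)$, because $N/i\le\log^8N$.

By Cauchy–Schwarz, the total reduction divided by $N$ is at most $\log^{10}N\cdot\sqrt{S/N}+o(1)=o(1)$. The factor $1-\delta$ from Lemma 5.4 costs a further $o(1)$. Adding the two ranges proves the lower bound. ∎
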